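# The Price of Restarting a Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen and Van Erven extended fixed share to hidden Markov experts that learn only from their own segment of the data. Their reference scheme can gain by switching from an expert to that same expert, because the switch erases the expert's memory. Their regret bound charges $\log(T/k)$ for each of $k$ such restarts in $T$ rounds, as it does for any other switch. We ask what a restart really costs.

For every aperiodic finite-state expert we determine the minimax regret per restart, up to an additive $O(\log\log(T/k))$, in terms of a divergence between the expert's past and future. The price can be $\gamma\log(T/k)$ for any $\gamma\in[0,1]$. A randomised algorithm attains it in polylogarithmic time per round. Fixed share does not attain it in general, and neither does any other mixture over segmentations. For stationary Kalman filters the answer has a closed form: $\gamma$ is the maximal correlation between past and future.

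## 1 Introduction

In *prediction with expert advice* (Cesa-Bianchi and Lugosi, 2006) a forecaster assigns probabilities to outcomes $x_1,\dots,x_T$ as they arrive, helped by the forecasts of some experts. Its *regret* is the amount by which its logarithmic loss exceeds that of a reference scheme tuned in hindsight. For schemes that switch $k$ times, the standard regret bounds contain the term $k\log(T/k)$, which is the cost of writing down the switching times. We show that this term can be too large when the experts learn, and we find what replaces it.

### 1.1 Tracking Learning Experts

The fixed-share algorithm of Herbster and Warmuth (1998) competes with the best assignment of experts to segments of the data. Koolen and Van Erven (2010) proposed a *local learners* version of this scheme, in which the expert on a segment sees only that segment. They distinguish *freezing*, where the expert's clock is reset, from *sleeping*, where it keeps running. For experts given as expert hidden Markov models (EHMMs) they handle both variants with the regret bound of ordinary fixed share.

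### 1.2 Switching from an Expert to Itself

Ordinary tracking is trivial if there is only one expert. The local learners scheme is not, since it may *restart* that expert $k$ times. What is the smallest regret that can be guaranteed against the best $k$ restarts?

**Example: Two Modes.** Fix $0<b<a<1$. The learning expert $\mathsf{TM}[a,b]$ quotes base experts $0,1,2$ and has a hidden mode, initially chosen by a fair coin. In mode A it quotes expert $0$ with probability $a$, and expert $1$ otherwise. In mode B it quotes expert $0$ with probability $b$, and expert $2$ otherwise. After quoting $1$ or $2$ it draws a new mode by a fair coin.

During a long stretch in which expert $0$ is right, $\mathsf{TM}$ becomes convinced that the mode is A. If expert $2$ is right next, a restart saves a large loss. But $\mathsf{TM}$ itself considers such a long stretch improbable. A forecaster can therefore bet against $\mathsf{TM}$ on long stretches, at very good odds, and use the winnings to pay for part of the restart. We will see that the remaining cost is $(1-\log a/\log b)\log(T/k)$.

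### 1.3 The Price of a Restart

**Earlier Bounds Charge the Full Price.** A cost of $\log T$ per switch is necessary for piecewise memoryless sources (Merhav, 1993), and Gafni et al. (2026) prove a lower bound of order $k\log(T/k)$ for tracking a mean. For black-box experts, fixed share has optimal adaptive regret (Adamskiy et al., 2016). These results concern switches between different sources. To our knowledge, the minimax regret for restarts of one learning expert has not been determined before.

**Main Result: The Optimal Price, Attained Efficiently.** Fixed share with switching rate $\beta$ pays about $k\log(1/\beta)+T\beta$. We define a divergence $\Delta(\beta)\le\beta$ and give an algorithm, *lazy share*, that pays
$$k\log(1/\beta)+O\big(T\Delta(\beta)+k\big)$$
for small $\beta$ (Theorem 2). With the best $\beta$, no strategy improves on this by more than $O(k\log\log(T/k))$ (Theorem 3). Both results cover freezing and sleeping.

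**Mixing over Segmentations is Not Enough.** The usual way to improve fixed share is to change its prior on segmentations (Willems, 1996; Shamir and Merhav, 1999; György et al., 2012; Veness et al., 2013; Koolen and De Rooij, 2013). For freezing $\mathsf{TM}[a,b]$, every prior pays the full price (Theorem 1). This whole family of methods can thus miss the minimax regret by an arbitrarily large factor.

**Kalman Filters.** For stationary linear Gaussian hidden Markov models the price is $(\rho+o(1))\log(T/k)$, where $\rho<1$ is the maximal correlation between past and future (Theorem 4). For a first-order autoregression, $\rho$ is the absolute value of its coefficient.

### 1.4 Overview

Section 2 fixes the setting. Section 3 defines the price, computes examples and treats mixtures over segmentations. Section 4 constructs lazy share and proves its loss bound. Section 5 determines the minimax regret.

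## 2 Preliminaries: EHMMs and Restarts

In round $t$ each base expert $e$ in a finite set $\mathcal E$ announces a distribution $p_t^e$ on the outcome space. We announce $p_t$ and lose $-\log p_t(x_t)$. Logarithms are natural.

**EHMMs.** An EHMM $\mathfrak H$ with $n$ states consists of an initial distribution $p_\circ$, written as a row vector, and nonnegative matrices $M_e$. The entry $M_e(q,q')$ is the probability that state $q$ quotes expert $e$ and moves to $q'$. The transition matrix is $P=\sum_eM_e$. We write $M^{(t)}=\sum_ep_t^e(x_t)M_e$.

We discard unreachable states and assume throughout that $\mathfrak H$ is *aperiodic*, meaning that $P^t$ converges. The convergence is then exponentially fast. The limit $\pi=\lim_t p_\circ P^t$ is stationary and is positive on every recurrent state. We do not assume irreducibility. Constants in $O(\cdot)$, and constants called $K$ or $\kappa$, are positive and depend only on the learning experts unless stated otherwise.

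**Restarts.** A segment that begins at time $t$ starts from the distribution
$$r_t=p_\circ\quad\text{(freezing)},\qquad r_t=p_\circ P^{t-1}\quad\text{(sleeping)}.$$
Let $r=\lim_t r_t$. A segmentation $\mathbb C$ of $1{:}T$ has $|\mathbb C|-1$ restarts. Its reference loss is $-\log\mathfrak H_{\mathbb C}(x_{1:T})$, where
$$\mathfrak H_{\mathbb C}(x_{1:T})=\prod_{i:j\in\mathbb C}r_iM^{(i)}\cdots M^{(j)}\mathbf 1 .$$

**Minimax Regret.** Let $R(T,k)$ be the least expected regret that a possibly randomised strategy can guarantee, for all fixed advice and data, against all segmentations with at most $k$ restarts. This covers finite sets of learning experts too. Their uniform Bayesian mixture is a single EHMM whose loss on any segment is within $O(1)$ of that of the best member.

We assume that the outcome space contains a copy of $\mathcal E$. Our finite-state lower bounds use only *Dirac advice*, in which expert $e$ is certain of outcome $e$ (compare Ordentlich and Cover, 1998). They therefore apply to ordinary HMMs as well. For fixed advice, the minimax regret equals
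$$\log\sum_{x_{1:T}}\max_{|\mathbb C|\le k+1}\mathfrak H_{\mathbb C}(x_{1:T}) \tag{1}$$
(Shtarkov, 1987), with an integral in the case of densities. By Jensen's inequality, randomisation does not lower this value.

**Vectors and Words.** For a signed row vector $z$, let $\langle z\rangle$ be the sum of its entries, $\|z\|$ its $\ell_1$-norm and $z_+$ its positive part. For a word $y=e_1\cdots e_j$ over $\mathcal E$, put $M_y=M_{e_1}\cdots M_{e_j}$ and $z(y)=\langle zM_y\rangle$. If $z$ is a distribution, $z(y)$ is the probability of quoting $y$ when started from $z$.

## 3 The Restart Divergence

In the long run a past $u$ and a future $v$ have joint probability $\pi(uv)$. With a restart between them the probability is $\pi(u)r(v)$.

**Definition 1.** For $\beta\in[0,1]$ the *restart divergence* is
$$\Delta(\beta)=\sup_{i,j}\Delta_{i,j}(\beta),\qquad \Delta_{i,j}(\beta)=\sum_{u\in\mathcal E^i,\;v\in\mathcal E^j}\big(\beta\,\pi(u)r(v)-\pi(uv)\big)_+ .$$
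For $\eta>0$ let $\beta_\eta=\max\{\beta\in[0,1]:\Delta(\beta)\le\eta\}$. The *price* at restart frequency $\eta$ is $\Pi(\eta)=\log(1/\beta_\eta)$.

Thus $\Delta(\beta)$ is the mass that must be added to the uninterrupted law to make it dominate $\beta$ times the restarted law. Up to scaling, it is the hockey-stick divergence between the two (see Sason and Verdú, 2016).

The sums $\Delta_{i,j}$ are nondecreasing in $i$ and $j$, because $\pi$ is stationary and the positive part is subadditive. The function $\Delta$ is nondecreasing and 1-Lipschitz, with $\Delta(0)=0$. Hence $0\le\Pi(\eta)\le\log(1/\eta)$.

**Example 3.1 (Positive transitions).** If every state moves to every state with probability at least $\kappa$, whichever expert it quotes, then $\pi M_u\ge\kappa\,\pi(u)r$. So $\Delta(\kappa)=0$ and the price is bounded.

**Example 3.2 (Two modes).** Consider $\mathsf{TM}[a,b]$. The stationary probability that the past ends in exactly $i$ zeros is proportional to $a^i+b^i$. Mode B then has posterior probability $\lambda_i=b^i/(a^i+b^i)\le1/2$. The laws of the future under the two modes are mutually singular, since the next nonzero symbol reveals the mode. Let $r_B>0$ be the probability of mode B under $r$. For $\beta\le1/2$ we get
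$$\Delta(\beta)=\text{const}\cdot\sum_{i\ge0}(a^i+b^i)\,(\beta r_B-\lambda_i)_+ .$$
Define $I$ by $(b/a)^I=\beta$. Term $i$ is at most $2\beta a^i$. It vanishes for $i<I-O(1)$ and has order $\beta a^i$ for $i>I+O(1)$. So $\Delta(\beta)$ has order $\beta a^I=b^I$, and for both freezing and sleeping
$$\Pi(\eta)=\gamma\log(1/\eta)+O(1),\qquad \gamma=1-\frac{\log a}{\log b}.$$
Every $\gamma\in(0,1)$ occurs.

The two schemes can also have different prices. If the initial mode is changed to A, the sleeping price stays the same. For freezing we then have $r_B=0$, and the price is at most $\log2$.

### 3.1 Mixtures over Segmentations Pay the Full Price

**Theorem 1.** *Consider $\mathsf{TM}[a,b]$ with freezing, and let $1\le k\le T/3$. For every prior $W$ on segmentations, the strategy with joint distribution $\sum_{\mathbb C}W(\mathbb C)\mathfrak H_{\mathbb C}$ has worst-case regret at least*
$$k\log(T/k)-2k\log\log(T/k)-O(k)$$
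*against $k$ restarts.*

*Proof.* Use Dirac advice. We may assume that $\eta=k/T$ is small. Choose $F=O(\log(1/\eta))$ with $2(b/a)^{F-1}\le\eta$. Form $k$ epochs, each consisting of $m=\lfloor1/(\eta F)\rfloor$ frames of length $F$, and fill the remaining rounds with ones.

Draw the data as follows, with all choices independent. In each epoch, one uniformly chosen frame is *special* and contains $0^{F-1}2$. Every other frame contains ones, except for a single $0$ placed uniformly among its first $F-1$ positions. Let $\mathbb C^*$ restart just before each $2$.

Fix any $\mathbb C$. After a nonzero symbol the state distribution is $p_\circ$, so a restart there has no effect. In particular $\mathfrak H_{\mathbb C}/\mathfrak H_{\mathbb C^*}$ factorises over frames. Call a frame *active* if $\mathbb C$ restarts strictly inside it.

- An ordinary frame contributes $(a+b)/(2a)=:1-\kappa$ if $\mathbb C$ restarts just after its $0$, and $1$ otherwise. If it is active, its expected factor is at most $1-\kappa/F$.
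- A special frame has probability at least $a^{F-1}(1-b)/4$ under $\mathbb C^*$. Under $\mathbb C$ its probability is at most $a^{F-1}(1-b)$, and equals $b^{F-1}(1-b)/2$ if it is inactive. So its factor is at most $4$, and at most $\eta\le 1/m$ if it is inactive.

An epoch with $l$ active frames therefore has expected factor at most
$$\frac1m+\frac{4l}{m}\Big(1-\frac\kappa F\Big)^{l-1}\le\frac{1+4F/\kappa}{m}\le K\eta F^2 .$$
The epochs are independent, so $\mathbb E[\mathfrak H_{\mathbb C}/\mathfrak H_{\mathbb C^*}]\le(K\eta F^2)^k$. Averaging over $W$ preserves this bound. Hence some data sequence gives regret at least $-k\log(K\eta F^2)$. ∎

## 4 Lazy Share

Fixed share gives weight to a restarted copy in every round. Lazy share first watches the copy for $w$ rounds, and then adds only as much weight as is needed to cover it. Raising weights only when necessary is the idea of the projection update of Herbster and Warmuth (2001). Here we delay that decision and also bet on its outcome.

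### 4.1 Covering One State Vector by Another

Write $z\preceq z'$ if $z(y)\le z'(y)$ for all words $y$, including the empty word. This relation is preserved by multiplication with $M^{(t)}$.

Let $\mathcal N$ be the space of vectors with $z(y)=0$ for all $y$, familiar from the identifiability theory of HMMs (Ito et al., 1992). Words of length $n$ suffice to define it. Indeed, the subspaces defined by words of length $0,1,2,\dots$ decrease, and each determines the next. Put
$$\|z\|_*=\min_{\zeta\in\mathcal N}\|z+\zeta\|,\qquad \phi(z)=\min\big\{\langle\tau\rangle:\ \tau\ge0,\ \tau\ge z+\zeta\text{ for some }\zeta\in\mathcal N\big\}.$$
Computing $\phi$ is a linear program of fixed size, and its minimiser satisfies $z\preceq\tau$. Define further
$$\psi_j(z)=\sum_{y\in\mathcal E^j}\phi(zM_y),\qquad h_j(z)=\sum_{y\in\mathcal E^j}z(y)_+,\qquad h(z)=\lim_jh_j(z),$$
where the limit is increasing. The functions $\phi,\psi_j,h_j,h$ are sublinear, coordinatewise nondecreasing, and unchanged by adding elements of $\mathcal N$. They satisfy
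$$\langle z\rangle_+\le h_j(z)\le h(z)\le\psi_j(z)\le\langle z_+\rangle. \tag{2}$$
For the third inequality, note that $h_i\le\phi$ and $h_{j+i}(z)=\sum_{y\in\mathcal E^j}h_i(zM_y)$.

Let $\nu$ be the uniform distribution on states and put $g_y=\nu M_y/\nu(y)$. Words with $\nu(y)=0$ have $M_y=0$ and are omitted from all sums. We need predictions from different starting points to merge, in the sense of Blackwell and Dubins (1962). Travers (2012) gives exponential rates under a structural condition. A cruder rate without that condition is enough for us.

**Lemma 1.** *There is a sequence $\varepsilon_j=Ke^{-\kappa\sqrt j}$ such that, for all $z$ and $j$,*
$$\sum_{y\in\mathcal E^j}\|zM_y-z(y)g_y\|_*\le\varepsilon_j\|z\| .$$

*Proof.* By linearity we may take $z$ to have mass $1/n$ on a single state. Run the chain from $\nu$ and let $Y_j=z(y)/\nu(y)$, where $y$ lists the first $j$ quoted experts. This is a martingale in $[0,1]$. Put $s_j=\mathbb E|Y_\infty-Y_j|$ and $z_y=zM_y-z(y)g_y$. Then
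$$\sum_{y\in\mathcal E^j}\sum_{v\in\mathcal E^i}|z_y(v)|=\mathbb E|Y_{j+i}-Y_j| .$$
The seminorm $z'\mapsto\sum_{v\in\mathcal E^i}|z'(v)|$ is at most $\|z'\|_*$. For $i=n$ it is a norm on $\mathbb R^n/\mathcal N$, hence equivalent to $\|\cdot\|_*$. Therefore
$$s_j\le\sum_y\|z_y\|_*\le K\,\mathbb E|Y_{j+n}-Y_j|\le Ks_j . \tag{3}$$

It remains to bound $s_j$. Fix $j$ with $s=s_j>0$. Write $Y_\infty-Y_j=\frac s2(f^+-f^-)$, where $f^\pm$ are the rescaled positive and negative parts. Each is a probability density bounded by $2/s$.

For either density, let $f_i$ be its conditional expectation given the first $j+in$ symbols. The divergences $\mathrm{KL}(f_{i+1}\|f_i)=\mathbb E f_{i+1}\log f_{i+1}-\mathbb Ef_i\log f_i$ sum to at most $\log(2/s)$. Pinsker's inequality gives $\sum_i(\mathbb E|f_{i+1}-f_i|)^2\le2\log(2/s)$. Combining this with (3),
$$\sum_{i\ge0}s_{j+in}^2\le2K^2s^2\log(2/s).$$
So if $s_j\le2^{-l}$, then $s_{j'}\le2^{-l-1}$ for some $j'\le j+O(l+1)$. The level $2^{-l}$ is thus reached within $O(l^2)$ steps. Since $s_{j'}\le2s_j$ whenever $j'\ge j$, the lemma follows from (3). ∎

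As $\phi(z(y)g_y)\le z(y)_+$ and $\phi\le\|\cdot\|_*$, the lemma implies
$$\psi_j(z)\le h_j(z)+\varepsilon_j\|z\|. \tag{4}$$

Now fix $\beta$ and a window length $w$, and set
$$Dz=\beta\langle z\rangle r-z,\qquad \chi_j(z)=\sum_{u\in\mathcal E^j}\psi_w\big(D(zM_u)\big).$$
One may read $\chi_j(z)$ as the expected cost of covering a copy that will be started $j$ rounds from now. It is sublinear, and by (2) it is at most $\beta\langle z\rangle$ for $z\ge0$. The next lemma shows that for $j=w$ this bound improves from $\beta$ to about $\Delta(\beta)$.

**Lemma 2.** *For every $\eta\in(0,1/2]$ there is an even $w=w(\eta)=\Theta(\log^2(1/\eta))$ such that, for all $\beta\in[0,1]$:*

*(a) $\Delta_{w,w}(\beta)\ge\Delta(\beta)-\eta/2$;*

*(b) $\chi_w(z)\le K(\Delta(\beta)+\eta)\langle z\rangle$ for all $z\ge0$.*

*Proof.* For $z\ge0$ let
$$G_i(z)=\sum_{u\in\mathcal E^i}h\big(D(zM_u)\big),\qquad \Gamma_i(z)=\sum_{u\in\mathcal E^i}z(u)\,h(Dg_u).$$
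Then $G_i(\pi)$ increases to $\Delta(\beta)$. The function $\Gamma_i$ is linear, with $0\le\Gamma_i(z)\le\langle z\rangle$. The map $z\mapsto h(Dz)$ is 2-Lipschitz for $\|\cdot\|_*$, so Lemma 1 gives $|G_i(z)-\Gamma_i(z)|\le2\varepsilon_i\langle z\rangle$. Consequently
$$G_{l+i}(z)=\sum_{y\in\mathcal E^l}G_i(zM_y)\le\Gamma_i(zP^l)+2\varepsilon_i\langle z\rangle. \tag{5}$$

For (a), take $z=\pi$ and $i=w$, and let $l\to\infty$. With (2) and (4) this yields
$$\Delta(\beta)\le G_w(\pi)+4\varepsilon_w\le\Delta_{w,w}(\beta)+6\varepsilon_w .$$

For (b), let $\langle z\rangle=1$ and $l=i=w/2$. We have $zP^l\le K\pi+z'$, where $z'$ is the part of $zP^l$ on transient states. Its mass is exponentially small in $w$. By (4) and (5),
$$\chi_w(z)\le G_w(z)+2\varepsilon_w\le K\big(\Delta(\beta)+2\varepsilon_i\big)+\langle z'\rangle+2\varepsilon_i+2\varepsilon_w .$$
Both claims follow when $w$ is a large enough multiple of $\log^2(1/\eta)$. ∎

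### 4.2 Main Result: Construction of Lazy Share

The parameters are $\eta\in(0,1/2]$ and $0<\beta\le1/(30w)$, where $w=w(\eta)$. The algorithm's state is a list $\sigma=(\mu,c_0,\dots,c_{w-1})$ of nonnegative, unnormalised vectors. Here $\mu$ is the main vector, and $c_j$ is a restarted copy that will be watched for $j$ more rounds. With $\theta=1+1/w$ and $\delta=1/(4w)$, define
$$V(\sigma)=\max\{\langle\mu\rangle,\langle c_0\rangle,\dots,\langle c_{w-1}\rangle\},$$
$$L(\sigma)=4\sum_{j=0}^{w-1}\theta^j\big(\psi_j(c_j-\mu)+\theta^w\chi_j(\mu)\big),$$
$$\Phi=\langle\mu\rangle+L,\qquad \Psi=\langle\mu\rangle+(1-\delta)L .$$
The quantity $L$ is a reserve for the cost of covering present and future copies. All four functions are sublinear in $\sigma$, and all coefficients in $L$ are below $4e^2<30$. By (2),
$$V-\langle\mu\rangle\le L/4,\qquad\text{so}\qquad V\le\Psi. \tag{6}$$
Lazy share weights base expert $e$ in proportion to $\Phi(\sigma M_e)$, where $M_e$ acts on every component. It thereby bets on the outcomes that make restarts useful.

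### 4.3 Prediction Algorithm

The sums in $L$ are exponentially long. We estimate them by simulating the future, in the spirit of random playout (Rakhlin et al., 2012). With $z_j=c_j-\mu$, write
$$\psi_j(z_j)=\langle z_j\rangle_++\sum_{u\in\mathcal E^j}f_j(u),\qquad f_j(u)=\phi(z_jM_u)-\mathbb 1[\langle z_j\rangle>0]\,z_j(u),$$
$$\chi_j(\mu)=\sum_{u\in\mathcal E^j,\,v\in\mathcal E^w}f'_j(u,v),\qquad f'_j(u,v)=\phi\big(D(\mu M_u)M_v\big).$$
By (2),
$$0\le f_j(u)\le\max\{c_j(u),\mu(u)\}\le nV\nu(u),\qquad 0\le f'_j(u,v)\le\beta\mu(u)r(v)\le n^2V\nu(u)\nu(v).$$
Draw independent words $U,U'$ of length $w$ by running the chain from $\nu$, and put
$$Z=4\sum_{j=0}^{w-1}\theta^j\left(\frac{f_j(U_{1:j})}{\nu(U_{1:j})}+\theta^w\frac{f'_j(U_{1:j},U')}{\nu(U_{1:j})\,\nu(U')}\right).$$
Then $0\le Z\le60n^2wV$ and $\mathbb EZ\le L$. Let $\hat\Phi$ be $\langle\mu\rangle+4\sum_j\theta^j\langle z_j\rangle_+$ plus the average of $240n^2w^2$ independent copies of $Z$. It satisfies
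$$\mathbb E\hat\Phi=\Phi,\qquad\hat\Phi\ge V,\qquad\operatorname{Var}\hat\Phi\le\delta VL. \tag{7}$$

**Algorithm 1 (Lazy share).** Start from $\sigma=(p_\circ,0,\dots,0)$. In round $t=1,2,\dots$:

1. *Start a copy.* Set $c_w=\beta V(\sigma)\,r_t$.
2. *Retire a copy.* Let $\tau$ attain $\phi(c_0-\mu)$, and set $\sigma'=(\mu+\tau,c_1,\dots,c_w)$.
3. *Predict.* Compute independent estimates $\hat\Phi_e$ of $\Phi(\sigma'M_e)$, and announce $\sum_e\hat\Phi_e\,p_t^e\big/\sum_e\hat\Phi_e$.
4. *Update.* Observe $x_t$ and set $\sigma=\sigma'M^{(t)}$.

One sample of $Z$ needs $O(w)$ matrix products and linear programs of fixed size. A round therefore takes $O(w^3)=O(\log^6(1/\eta))$ arithmetic operations, and the algorithm stores $O(w)$ numbers.

### 4.4 Loss Bound

**Theorem 2.** *For freezing or sleeping, all advice and data, and every segmentation $\mathbb C$ with $k$ restarts, the expected loss of lazy share is at most*
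$$\underbrace{-\log\mathfrak H_{\mathbb C}(x_{1:T})}_{\text{Reference scheme}}+\underbrace{k\log(1/\beta)}_{\text{Restarts}}+\underbrace{O\big(T\Delta(\beta)+T\eta+1\big)}_{\text{Covering}} .$$

*Proof.* Assume that $\mathfrak H_{\mathbb C}(x_{1:T})>0$. Let $\sigma_t$ be the state at the start of round $t$. It does not depend on the random draws.

*Step 1: the state covers the reference scheme.* Follow the forward vector $z$ of $\mathfrak H_{\mathbb C}$, discounted by $\beta$ per restart. It starts at $p_\circ$. In round $t$ it is replaced by $\beta\langle z\rangle r_t$ if $\mathbb C$ restarts at $t$, and it is then multiplied by $M^{(t)}$.

By induction, $z$ is always $\preceq$ some component of the state. At a restart we have $\beta\langle z\rangle r_t\le c_w$. At retirement both $\mu$ and $c_0$ are $\preceq\mu+\tau$. The update preserves $\preceq$. So $V(\sigma_t)>0$ for all $t$, and by (6),
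$$\Psi(\sigma_{T+1})\ge\beta^k\,\mathfrak H_{\mathbb C}(x_{1:T}). \tag{8}$$

*Step 2: the normaliser is small.* In round $t$ let $S=\sum_e\Phi(\sigma'M_e)$. Summing over $e$ lengthens each word by one symbol, so
$$S=\langle\mu+\tau\rangle+4\sum_{j=1}^w\theta^{j-1}\big(\psi_j(c_j-\mu-\tau)+\theta^w\chi_j(\mu+\tau)\big).$$
We have $\psi_j(c_j-\mu-\tau)\le\psi_j(c_j-\mu)$ and $\chi_j(\mu+\tau)\le\chi_j(\mu)+\beta\langle\tau\rangle$. For the new copy,
$$c_w-\mu=D\mu+\beta(V-\langle\mu\rangle)r+\beta V(r_t-r).$$
With $d_t=\|r_t-r\|$, (2) and (6) give $\psi_w(c_w-\mu)\le\chi_0(\mu)+\beta L/4+\beta Vd_t$.

After these substitutions, every term of $L$ reappears with its coefficient divided by $\theta$, except for $4\psi_0(c_0-\mu)=4\langle\tau\rangle$. Hence
$$S\le\langle\mu\rangle+\frac{L-4\langle\tau\rangle}{\theta}+(1+30w\beta)\langle\tau\rangle+30\chi_w(\mu)+30\beta\Big(\frac L4+Vd_t\Big).$$
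Since $30w\beta\le1$ and $\theta\le2$, the total coefficient of $\langle\tau\rangle$ is at most $0$. That of $L$ is at most $1-\frac1{2w}+\frac1{4w}=1-\delta$. Lemma 2(b) and (6) now give
$$S\le\Psi(\sigma_t)\big(1+O(\Delta(\beta)+\eta)+d_t\big). \tag{9}$$

*Step 3: the gap between $\Phi$ and $\Psi$ pays for sampling.* Let $\hat F=\sum_ep_t^e(x_t)\hat\Phi_e$ and $F=\mathbb E\hat F$. Let $\bar V$ and $\bar L$ be the same weighted sums of $V(\sigma'M_e)$ and $L(\sigma'M_e)$. By (7), $\hat F\ge\bar V\ge V(\sigma_{t+1})>0$ and $\operatorname{Var}\hat F\le\delta\bar V\bar L$. Taking expectations in
$$\log\frac F{\hat F}\le\frac{F}{\hat F}-1=\frac{F-\hat F}{F}+\frac{(F-\hat F)^2}{F\hat F}$$
yields
$$\mathbb E\log\hat F\ge\log F-\frac{\delta\bar L}{F}\ge\log(F-\delta\bar L)\ge\log\Psi(\sigma_{t+1}).$$
The last inequality uses $F-\delta\bar L=\sum_ep_t^e(x_t)\Psi(\sigma'M_e)$ and the sublinearity of $\Psi$.

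By Jensen's inequality, $\mathbb E\log\sum_e\hat\Phi_e\le\log S$. With (9), the expected loss in round $t$ is therefore at most
$$\log\Psi(\sigma_t)-\log\Psi(\sigma_{t+1})+O(\Delta(\beta)+\eta)+d_t .$$
Sum over $t$, and use (8), $\sum_td_t=O(1)$ and $\Psi(\sigma_1)\le1+30w\beta\le2$. ∎

The saving persists when restarts alternate with real changes of expert.

**Corollary 1.** *Let $\mathfrak H^1,\dots,\mathfrak H^N$ have restart divergences $\Delta^i$. Take a common window $w(\eta)$ and parameters $0<\beta_i\le1/(30w)$. There is an algorithm with $O(w^3)$ operations per round whose expected regret, against any reference scheme that changes expert $k'$ times and restarts $\mathfrak H^i$ in place $k_i$ times, is at most*
$$k'\log\frac1\eta+\sum_ik_i\log\frac1{\beta_i}+O\Big(T\max_i\Delta^i(\beta_i)+T\eta+1\Big).$$

*Proof.* Keep one state per learning expert, and sum the estimates $\hat\Phi^i_e$ over $i$. After line 2, add $\eta\,r_t^i\sum_lV(\sigma^l)$ to each main vector. This covers a change to expert $i$ with discount $\eta$, so Step 1 goes through.

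Adding $z\ge0$ to a main vector increases $S$ by at most $(1+30w\beta_i)\langle z\rangle\le2\langle z\rangle$. So (9) holds for $\sum_i\Psi(\sigma^i)$ with an extra term $2N\eta$. Step 3 is unchanged. ∎

## 5 Minimax Regret

### 5.1 Finite-State Experts

**Theorem 3.** *For every aperiodic finite EHMM, for freezing or sleeping, and for $1\le k\le T/3$,*
$$\big|R(T,k)-k\,\Pi(k/T)\big|\le2k\log\log(T/k)+O(k).$$
*Lazy share attains the upper bound.*

*Proof.* Let $\eta=k/T$ and $w=w(\eta)$. The upper bound is Theorem 2 with $\beta=\min\{\beta_\eta,1/(30w)\}$.

For the lower bound use Dirac advice and put $\beta=\beta_\eta\ge\eta$. Since $R\ge0$, we may assume that $\eta$ is small and that $\beta<1$, so that $\Delta(\beta)=\eta$. Quantities that are exponentially small in $w$ are then below $\eta^2$.

*A test for one restart.* Consider a frame of $3w$ rounds that starts in hidden state $q$. Let $u$ and $v$ be the outcomes in its second and last thirds. We construct a randomised test of $(u,v)$ with two properties, for every $q$ and every position of the frame:

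- If the frame contains no restart, it raises an alarm with probability at most $\eta$.
- If the only restart is between $u$ and $v$, it raises an alarm with probability at least $\kappa\eta/\beta$.

*Case 1: all closed classes of $P$ have the same stationary output law.* The two laws of $(u,v)$ are then within $\eta^2$ in $\ell_1$ of $\pi(uv)$ and $\pi(u)r(v)$. Let $A=\{(u,v):\beta\pi(u)r(v)>\pi(uv)\}$, and let $p_0$ and $p_1$ be its probabilities under these two limit laws. Lemma 2(a) says that $\beta p_1-p_0\ge\eta/2$.

On $A$, raise an alarm with probability $\eta/(2\beta p_1)\le1$. The alarm probability is at most $\eta/2+\eta^2$ without a restart, and at least $\eta/(2\beta)-\eta^2$ with one.

*Case 2: the closed classes have at least two different stationary output laws.* Different laws already differ on words of length $n$. Label a word of length $w$ by the law closest to its empirical distribution of length-$n$ subwords.

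The time needed to enter a closed class has an exponential tail. In a finite irreducible chain, a fixed deviation of these frequencies from their stationary values has exponentially small probability (see Lezaud, 1998). So, except with exponentially small probability, the label is the law of the class that the chain enters.

Raise an alarm if $u$ and $v$ have different labels. Without a restart this has probability at most $\eta^2$. With a restart, $v$ is independent of $u$ and takes each label with probability bounded away from $0$. The alarm probability is then at least $\kappa\ge\kappa\eta/\beta$.

*Many restarts.* Form $k$ epochs of $m=\lfloor1/(3w\eta)\rfloor$ frames each, and test every frame with independent randomness. Consider the $m^k$ segmentations that choose one frame per epoch and restart between its $u$ and $v$. Let $B_{\mathbb C}$ be the event that exactly the frames chosen by $\mathbb C$ raise an alarm. Conditioning successively on the hidden state at the start of each frame gives
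$$\mathfrak H_{\mathbb C}(B_{\mathbb C})\ge(\kappa\eta/\beta)^k(1-\eta)^{mk}\ge\big(\kappa\eta/(2\beta)\big)^k .$$
The events $B_{\mathbb C}$ are disjoint, and $m\eta\ge1/(6w)$. Therefore
$$\sum_{x_{1:T}}\max_{\mathbb C}\mathfrak H_{\mathbb C}(x_{1:T})\ge\sum_{\mathbb C}\mathfrak H_{\mathbb C}(B_{\mathbb C})\ge\Big(\frac{\kappa}{12w\beta}\Big)^k .$$
Now apply (1). ∎

In Case 2 the same test, with $w\to\infty$, shows that $\Delta(\beta)\ge\kappa\beta$ for all $\beta$. The price is then $\log(T/k)-O(1)$. So the bound of Koolen and Van Erven is optimal to leading order in the worst case whenever two of the experts differ in their long-run behaviour. Corollary 1 still improves its charge for restarts.

### 5.2 Kalman Filters

Now let the expert be a stationary, centred, real Gaussian process $(X_t)$, generated by a stable linear state-space model with a $d$-dimensional state. Its predictions are those of the Kalman filter. It starts in stationarity, so freezing and sleeping coincide, and $R(T,k)$ is given by (1).

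The covariances are absolutely summable. We assume that the spectral density is bounded away from zero, so that $\operatorname{Var}(\sum_tx_tX_t)$ is within constant factors of $\sum_tx_t^2$.

Let $\mathcal P_s$ and $\mathcal F_s$ be the closed spans in $L^2$ of $\{X_t:t<s\}$ and $\{X_t:t\ge s\}$. The *maximal correlation* $\rho$ is the supremum of the correlations between elements of $\mathcal P_s$ and $\mathcal F_s$ (Helson and Szegő, 1960). The variance bounds above imply $\rho<1$.

**Theorem 4.** *As $T/k\to\infty$ with $k\ge1$,*
$$R(T,k)=(\rho+o(1))\,k\log(T/k).$$

*Proof.* The law $\mathfrak H_{\mathbb C}$ is Gaussian. Its covariance matrix $\Sigma_{\mathbb C}$ is obtained by deleting all covariances between different segments.

*Upper bound.* Fix $\rho'$ and $p$ with $\rho<\rho'<1/p<1$, and a large constant $w$. Constants may now depend on these choices. Call a restart *isolated* if the segment before it has length at least $w$. Suppose that $\mathbb C$ has $l$ isolated restarts, and obtain $\mathbb C'$ by removing them. We claim that, if $w$ is large enough,
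$$|x^\top(\Sigma_{\mathbb C'}-\Sigma_{\mathbb C})x|\le\rho'\,x^\top\Sigma_{\mathbb C}\,x\qquad\text{for all }x. \tag{10}$$

It suffices to treat one segment of $\mathbb C'$. Split $\sum x_tX_t=\sum_iY_i$ along the segments of $\mathbb C$ inside it. All of these except possibly the last have length at least $w$. By summability, covariances between nonadjacent $Y_i$ contribute $o(1)\sum_i\operatorname{Var}Y_i$ as $w\to\infty$.

For adjacent terms, let $\mathcal U_s$ be the projection of $\mathcal F_s$ on $\mathcal P_s$, and $\mathcal W_s$ the projection of $\mathcal P_s$ on $\mathcal F_s$. Both spaces have dimension at most $d$, since past and future are independent given the state. If $Y_i$ and $Y_{i+1}$ meet at $s$, projecting them on $\mathcal U_s$ and $\mathcal W_s$ respectively preserves their covariance. Hence
$$2|\operatorname{Cov}(Y_i,Y_{i+1})|\le\rho\big(\operatorname{Var}\operatorname{proj}_{\mathcal U_s}Y_i+\operatorname{Var}\operatorname{proj}_{\mathcal W_s}Y_{i+1}\big).$$
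A term $Y_i$ that occurs twice is projected on $\mathcal W_s$ and on $\mathcal U_{s'}$, with $s'-s\ge w$. These are shifts of two fixed finite-dimensional spaces, and covariances vanish at large lags. So their maximal correlation is $o(1)$, and the two projected variances sum to at most $(1+o(1))\operatorname{Var}Y_i$. This proves (10).

Removing one restart changes the covariance matrix by a matrix of rank at most $2d$. So at most $2dl$ eigenvalues $\lambda$ of $\Sigma_{\mathbb C}^{-1}\Sigma_{\mathbb C'}$ differ from $1$. By (10) they all lie in $[1-\rho',1+\rho']$. Since $1-\rho'>(p-1)/p$, Gaussian integration gives
$$\int\mathfrak H_{\mathbb C}\Big(\frac{\mathfrak H_{\mathbb C}}{\mathfrak H_{\mathbb C'}}\Big)^{p-1}=\prod_\lambda\lambda^{(p-1)/2}\Big(p-\frac{p-1}\lambda\Big)^{-1/2}\le K^l .$$

Let $\beta\le1/(2w)$. Wherever $\mathbb C$ maximises $\beta^{|\mathbb C|-1}\mathfrak H_{\mathbb C}$ over all segmentations, we have $\beta^l\mathfrak H_{\mathbb C}/\mathfrak H_{\mathbb C'}\ge1$. Therefore
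$$\int\max_{\mathbb C}\beta^{|\mathbb C|-1}\mathfrak H_{\mathbb C}\le\sum_{\mathbb C}\beta^{|\mathbb C|-1}(K\beta^{p-1})^{l(\mathbb C)}\le2(1+2K\beta^p)^T .$$
For the last step, describe $\mathbb C$ by the positions of its isolated restarts, together with the list of short segment lengths that follows each of them and the start. The possible lists at each place have total weight at most $\sum_j(w\beta)^j\le2$.

Taking $\beta=(k/T)^{1/p}$ gives $R(T,k)\le\frac kp\log(T/k)+O(k)$. Now let $1/p$ decrease to $\rho$.

*Lower bound.* Assume that $\rho>0$ and fix $\epsilon\in(0,1/2)$. Choose finite linear combinations $U\in\mathcal P_0$ and $W\in\mathcal F_0$ with unit variance and correlation $\rho_0>\rho-\epsilon$. Form $k$ epochs of $m=\lfloor T/(kF)\rfloor$ frames of a large constant length $F$. Let $Z_j$ be $(U-W)/\sqrt2$, shifted to the middle of frame $j$.

Let $\mathbb C$ restart in the middle of one frame per epoch, and let $\xi$ be the indicator vector of these frames. Under $\mathfrak H_{\mathbb C}$, the covariance matrix $\Lambda$ of $Z$ has diagonal entries $1$ on the chosen frames and $1-\rho_0$ elsewhere. For large $F$, the absolute off-diagonal entries in each row sum to at most $\epsilon$.

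Put $\tau_0=\sqrt{2(1-\rho_0)\log m}$. Let $B$ be the box with $|Z_j|\le1$ on the chosen frames and $|Z_j|\le\tau_0$ elsewhere. By the inequality of Šidák (1967), the probability of a symmetric box under a centred Gaussian is at least the product of its marginal probabilities. Thus
$$\mathfrak H_{\mathbb C}(B)\ge2^{-k}(1-1/m)^{(m-1)k}\ge(2e)^{-k}.$$
Let $B_{\mathbb C}=B+\tau\Lambda\xi$, where $\tau=(\tau_0+2)/(1-2\epsilon)$. By the symmetry of $B$,
$$\mathfrak H_{\mathbb C}(B_{\mathbb C})=e^{-\tau^2\xi^\top\Lambda\xi/2}\;\mathbb E\big[\mathbb 1_B\cosh(\tau\xi^\top Z)\big]\ge e^{-k(1+\epsilon)\tau^2/2}(2e)^{-k}.$$
On $B_{\mathbb C}$, the chosen frames are exactly those with $Z_j>\tau_0+\epsilon\tau$. So the $m^k$ sets $B_{\mathbb C}$ are disjoint, and (1) gives
$$R(T,k)\ge k\log m\,\Big(1-\frac{(1+\epsilon)(1-\rho_0)}{(1-2\epsilon)^2}-o(1)\Big).$$
Letting $\epsilon\to0$ completes the proof. ∎

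## 6 Conclusion

When experts learn only from their own segment, the cost of describing a segmentation and the cost of competing with it can differ. A restart may help substantially only on data that the expert finds improbable, and a forecaster can profit from such data as they occur. The restart divergence measures this effect. It determines the minimax regret of aperiodic finite EHMMs up to $O(\log\log(T/k))$ per restart, and lazy share attains that regret efficiently. For stationary Kalman filters, the fraction of the full price that must be paid is the maximal correlation between past and future.

### 6.1 Discussion and Future Work

**Very Cheap Restarts.** Theorem 3 identifies the leading term only when the price grows faster than $\log\log(T/k)$. It does not resolve the regret below that scale.

**Learning the Parameters.** The optimal tuning of lazy share uses $k/T$, the function $\Delta$ and a model-dependent constant in the window length. Our running time takes these parameters as given. Learning them online is left open.

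**Infinite State Spaces.** Theorem 4 gives the minimax value but no efficient algorithm. Nonstationary experts with infinitely many states, such as the drifting mean of Koolen and Van Erven, are not covered by our results.
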